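# Exact State Estimation under a Short-Time Observability Inequality: $C^k$ Filters Exist, $C^\infty$ Filters Need Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact reconstruction of the state of a smooth input-affine system by a finite-dimensional filter that starts from rest and differentiates neither the input nor the output. Initial states range over a compact set and inputs over a bounded family of measurable functions. For every finite $k\ge1$, we prove that a short-time observability inequality with polynomial cost is necessary for $t^qx(t)$ to be the output of a $C^k$ filter, for some $q$ and all small $t$. The inequality is also sufficient when it holds on a neighborhood of the set, and the error is then linear in the measurement noise. The result fails for $k=\infty$: for $n\ge3$ and generic $\phi$, no $C^\infty$ filter of any dimension determines the state of $y^{(n)}=\phi(y,\dots,y^{(n-1)})+u$ for all piecewise constant inputs.

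## I. Introduction

The state of an observable linear system can be computed exactly from finitely many integrals of its input and output. This fact underlies finite-time and algebraic observers [1], [2]. It has been extended to systems that are linear in the unmeasured states, or can be immersed into such systems [3]–[5]. For systems that are nonlinear in the unmeasured states, finite-time designs usually rely on non-Lipschitz injection [6], [7], or on gains that diverge at a prescribed time, as in [8]. The first loses the linear dependence of the error on the noise, and the second has unbounded noise gain. The general transformations of [9], [10] depend on the whole input history and are not realized there by finite-dimensional filters.

The starting point of this note is the work of Tsinias and Kitsos [11]. They formulate the State Estimation Design Problem (SEDP), which asks for the exact state as a derivative-free functional of the data. They solve an approximate version by an infinite fixed point iteration on shrinking intervals. Here we ask when the exact problem can be solved by a single regular differential equation.

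We consider systems
$$\dot x=f(t,x,u),\qquad y=h(t,x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1.1}$$
where $f,h$ are $C^\infty$ and affine in $u$, together with filters
$$\dot w=F(w,u,y),\qquad w(0)=0,\qquad w\in\mathbb R^N. \tag{1.2}$$
Time-varying filters are included, since $w$ may contain a clock.

Section II contains the main result (Proposition 2.1). For compact sets of initial states and bounded inputs, a short-time observability inequality characterizes the existence of exact filters of class $C^k$, for every finite $k$. No normal form is assumed. Section III verifies the inequality for triangular systems with measurable inputs, and for general systems near a smooth input that makes them differentially observable. Section IV shows that finite differentiability cannot be improved (Proposition 4.1): for a class of triangular systems, the dimension must tend to infinity with $k$, and no $C^\infty$ filter exists. To our knowledge, both results are new.

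*Notations:* $A'$ is the transpose of $A$, $|v|_\Psi:=(v'\Psi v)^{1/2}$, and $\|\cdot\|_t$ is the norm of $L^2(0,t)$. For a given input, $x_\xi$ and $y_\xi$ are the solution and output of (1.1) with $x(0)=\xi$. A smooth map of $(\xi,s,u)$ is called $O_j$ if its $s$-derivatives of order less than $j$ vanish at $s=0$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Hypotheses and Main Result

Fix a family $\mathcal U$ of inputs that is bounded in $L^\infty([0,1];\mathbb R^m)$.

**Definition 2.1.** An *exact filter* on a compact set $K\subset\mathbb R^n$ consists of a system (1.2), a map $\Lambda:\mathbb R^N\to\mathbb R^n$, an integer $q\ge1$ and a time $\tau>0$ such that
$$\Lambda(w(t))=t^q\,x(t),\qquad 0\le t\le\tau, \tag{2.1}$$
for all $x(0)\in K$ and $u\in\mathcal U$. It is of class $C^k$, or locally Lipschitz, if $F$ and $\Lambda$ have this property on their entire domains.

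The same filter must serve all inputs in $\mathcal U$, and it must be regular at $w=0$. Our hypothesis concerns a compact set $Q\subset\mathbb R^n$.

**A1.** There are an integer $r\ge1$ and $\tau_0>0$ such that
$$\|y_\xi-y_\eta\|_t\ge t^r|\xi-\eta|,\qquad \forall\,\xi,\eta\in Q,\ u\in\mathcal U,\ 0<t\le\tau_0 . \tag{2.2}$$

To measure sensitivity to noise, define
$$\gamma_Q(t,u):=\sup_{\xi\ne\eta\in Q}\frac{|x_\xi(t)-x_\eta(t)|}{\|y_\xi-y_\eta\|_t}.$$
Suppose an estimator of any kind, fed with $y+e$, has error at most $g\|e\|_t$ for all $e$ and all initial states in $Q$. Taking $e=0$ and $e=y_\eta-y_\xi$ shows that $g\ge\gamma_Q(t,u)$.

**Proposition 2.1.**

(i) *Assume A1 on $Q$, and let $K\subset\operatorname{int}Q$ be compact. For every finite $k\ge1$ there is an exact filter of class $C^k$ on $K$.*

(ii) *If this filter is fed with $y+e$, where $e\in L^2$ is arbitrary, then $|\Lambda(w(t))-t^qx(t)|\le C\|e\|_t$ on $[0,\tau]$. Moreover, there is a second read-out $\hat x(w)$, not necessarily continuous, with*
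$$|\hat x(w(t))-x(t)|\le3\,\gamma_Q(t,u)\,\|e\|_t,\qquad 0<t\le\tau. \tag{2.3}$$

(iii) *Conversely, if there is a locally Lipschitz exact filter on $K$, then A1 holds on $K$.*

Thus A1 holds on all compact subsets of an open set if and only if each of them has an exact filter of class $C^k$.

As in [11], we use a Gramian identity with a remainder $\Xi$ that depends on the unknown state. We evaluate $\Xi$ at the *current* estimate, which turns the fixed point problem into an initial value problem. This problem is singular at $t=0$, where the Gramian vanishes. The following lemma makes $\Xi$ flat enough to absorb the singularity. Its elimination procedure is in the spirit of Sussmann's product expansion [12]. It is essential that the defect vanishes to high order as a function of the filter state, and not merely along trajectories.

**Lemma 2.1.** *For every $j\ge0$ there are a polynomial system $\dot s=P(s,u)$ and a smooth map $X(\xi,s)$ with $X(\xi,0)=\xi$ such that*
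$$\Delta(\xi,s,u):=f(s_1,X(\xi,s),u)-\partial_sX(\xi,s)P(s,u)$$
*is $O_j$. The map $P$ is affine in $u$, $P_1=1$, and $P_i$ depends only on $s_1,\dots,s_{i-1},u$.*

*Proof.* For $j=0$ take $s=s_1$ and $X=\xi$. Assume the claim for $j$. With $u_0:=1$, Taylor's formula gives
$$\Delta=\sum_{i=0}^m\sum_{|\alpha|=j}u_is^\alpha\theta_{i\alpha}(\xi)+O_{j+1}.$$
Append the variables $\dot\sigma_{i\alpha}=u_is^\alpha$, and put
$$\eta:=\xi+\sum\sigma_{i\alpha}\theta_{i\alpha}(\xi),\qquad \tilde X(\xi,s,\sigma):=X(\eta,s).$$
The defect of $\tilde X$ is
$$\Delta(\eta,s,u)-\partial_\xi X(\eta,s)\sum u_is^\alpha\theta_{i\alpha}(\xi)
=\sum u_is^\alpha\big[\theta_{i\alpha}(\eta)-\partial_\xi X(\eta,s)\theta_{i\alpha}(\xi)\big]+O_{j+1}.$$
Each bracket vanishes at $(s,\sigma)=0$, so the defect is $O_{j+1}$ in $(s,\sigma)$. ∎

*Proof of Proposition 2.1.* Set
$$\beta:=4r+1,\qquad j:=(\beta+1)k+r+1,$$
and apply Lemma 2.1 with this $j$. Fix a compact $K_1\subset\operatorname{int}Q$ whose interior contains $K$, and a closed ball $B\supset Q$. The constants below may depend on $j$, but not on $t$, $u\in\mathcal U$ or the initial states. We take $t\le\tau\le\tau_0$ and decrease $\tau$ finitely many times.

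**Step 1: A Gramian identity.** Let $\dot s=P(s,u)$, $s(0)=0$. Then $s_1(t)=t$ and $|s(t)|\le Ct$. For $\xi$ near $B$ and small $s$, the map $g:=(\partial_\xi X)^{-1}\Delta$ is smooth and $O_j$. If
$$\dot\xi=g(\xi,s,u),\qquad \xi(0)=x(0), \tag{2.4}$$
then $X(\xi(t),s(t))$ solves (1.1) and therefore equals $x(t)$. Taylor expansion in $s$ gives
$$h(s_1,X(\xi,s),u)=\Phi(s,u)H(\xi)+E(\xi,s,u), \tag{2.5}$$
where $\Phi$ is a polynomial matrix, $H$ is smooth and $E$ is $O_j$. Define
$$\Psi(t):=\int_0^t\Phi'\Phi,\qquad z_*(t):=\Psi(t)H(\xi(t)).$$
By (2.4) and (2.5),
$$\dot z_*=\Phi'y+\Xi(\xi,s,\Psi,u),\qquad \Xi:=\Psi\,\partial_\xi H\,g-\Phi'E. \tag{2.6}$$
The map $\Xi$ is $O_j$ and polynomial in $u$.

**Step 2: Coercivity.** The time-$t$ map of (2.4) differs from the identity by at most $Ct^j$ in $C^1(B)$. By (2.5), the map $\eta\mapsto y_\eta(t)-\Phi(s(t),u(t))H(\eta)$ therefore has Lipschitz constant at most $Ct^j$ on $B$. Hence, for $\xi,\eta\in Q$,
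$$|H(\xi)-H(\eta)|_{\Psi(t)}\ge\|y_\xi-y_\eta\|_t-Ct^j|\xi-\eta|.$$
Since $j\ge r+1$, A1 yields
$$|H(\xi)-H(\eta)|_{\Psi(t)}\ge(1-Ct)\|y_\xi-y_\eta\|_t\ge\tfrac12t^r|\xi-\eta|. \tag{2.7}$$

**Step 3: A smooth inverse.** The filter state is $w=(s,\Psi,z)$, with $\Psi$ symmetric. Put
$$J(\xi;w):=\tfrac12H(\xi)'\Psi H(\xi)-z'H(\xi).$$
Let $\Gamma$ be the set of points
$$w_*=(s(t),\Psi(t),\Psi(t)H(\xi_*)),\qquad 0<t\le\tau,\ u\in\mathcal U,\ \xi_*\in K_1.$$
Let $W$ be the union of the corresponding open balls $|w-w_*|<t^\beta$. On such a ball, $t/2<s_1<2t$ and $|w|\le Cs_1$.

By (2.7), for $\xi\in Q$,
$$J(\xi;w_*)-J(\xi_*;w_*)=\tfrac12|H(\xi)-H(\xi_*)|^2_{\Psi(t)}\ge\tfrac18t^{2r}|\xi-\xi_*|^2. \tag{2.8}$$
In particular, $\partial_\xi^2J(\xi_*;w_*)\ge\frac14t^{2r}I$.

If $|w-w_*|<t^\beta$, then $J(\cdot;w)-J(\cdot;w_*)$ has norm at most $Ct^\beta$ in $C^2(B)$. By (2.8), every minimizer $\xi$ of $J(\cdot;w)$ on $Q$ satisfies
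$$|\xi-\xi_*|\le Ct^{\beta-2r}=Ct^{2r+1}.$$
This ball lies in $\operatorname{int}Q$, and on it
$$\partial_\xi^2J(\xi;w)\ge\big(\tfrac14t^{2r}-Ct^{2r+1}\big)I\ge\tfrac18t^{2r}I.$$
Consequently $J(\cdot;w)$ has a unique minimizer $G(w)$ on $Q$, and $G(w_*)=\xi_*$. By the implicit function theorem, $G$ is smooth on $W$, with
$$\partial_wG=-(\partial_\xi^2J)^{-1}\partial_w\partial_\xi J.$$
By induction, a derivative of $G$ of order $l\ge1$ is a sum of products of bounded functions and at most $2l-1$ entries of the inverse Hessian. Therefore
$$|\partial^lG(w)|\le C_l\,s_1^{-\beta l}\quad\text{on }W. \tag{2.9}$$
The exponent $\beta$ does not depend on $j$.

We also need a cutoff. Let $\Gamma_i:=\Gamma\cap\{2^{-i}\le s_1<2^{1-i}\}$ and $\delta_i:=2^{-i\beta}$. Let $\chi_i$ be the indicator of the $\delta_i/2$-neighborhood of $\Gamma_i$, mollified at radius $\delta_i/4$. Near any point of $\{s_1>0\}$, the number of nonzero $\chi_i$ is bounded by an absolute constant. Thus $\chi:=1-\prod_i(1-\chi_i)$ is smooth on $\{s_1>0\}$, its support in this half-space lies in $W$, and
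$$\chi=1\ \text{on }\Gamma,\qquad |\partial^l\chi|\le C_l\,s_1^{-\beta l}. \tag{2.10}$$

**Step 4: The filter.** On $W$ define
$$R(w,u):=\chi(w)\,\Xi(G(w),s,\Psi,u),\qquad \Lambda(w):=s_1^j\,\chi(w)\,X(G(w),s),$$
and extend both maps by zero. The filter is
$$\dot s=P(s,u),\qquad \dot\Psi=\Phi(s,u)'\Phi(s,u),\qquad \dot z=\Phi(s,u)'y+R(w,u). \tag{2.11}$$

Since $\Xi$ is $O_j$ and $|s|\le Cs_1$ on $W$, its partial derivatives of order $l\le k$ are $O(s_1^{j-l})$ there. Together with (2.9) and (2.10), this gives, for bounded $u$ and $s_1>0$,
$$|\partial^lR|+|\partial^l\Lambda|\le Cs_1^{\,j-(\beta+1)l}\le Cs_1^{\,r+1},\qquad 0\le l\le k. \tag{2.12}$$
Both maps vanish for $s_1\le0$, so they are of class $C^k$ everywhere. They also have compact support in $w$.

If $x(0)\in K$, then $\xi(t)\in K_1$ on $[0,\tau]$. The curve $w_*(t)=(s(t),\Psi(t),z_*(t))$ thus lies in $\Gamma$ for $t>0$, and along it $\chi=1$ and $G=\xi(t)$. By (2.6) it solves (2.11), and $w_*(0)=0$. Uniqueness of solutions gives $w=w_*$, whence $\Lambda(w(t))=t^jx(t)$. This proves (i) with $q=j$.

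**Step 5: Noise.** Replacing $y$ by $y+e$ changes neither $s$ nor $\Psi$. By (2.12) and Gronwall's inequality,
$$z(t)-z_*(t)=\int_0^t\Phi'e+\rho,\qquad |\rho|\le Ct^{r+1}\|e\|_t.$$
The first claim of (ii) follows because $\Lambda$ is globally Lipschitz.

Let $\hat\xi$ be any minimizer of $J(\cdot;w(t))$ on $Q$. Put $\hat x:=X(\hat\xi,s)$ and $v:=H(\hat\xi)-H(\xi(t))$. Comparing the values of $J$ at $\hat\xi$ and $\xi(t)$ gives
$$\tfrac12|v|_\Psi^2\le v'(z-z_*)\le|v|_\Psi\|e\|_t+|v|\,|\rho|.$$
By (2.7), $|v|\le Ct^{-r}|v|_\Psi$, so $|v|_\Psi\le(2+Ct)\|e\|_t$. Both $X(\cdot,s(t))$ and the time-$t$ map of (1.1) are within $Ct$ of the identity in $C^1(B)$. Using (2.7) again,
$$|\hat x-x(t)|\le(1+Ct)\,\gamma_Q\,\|y_{\hat\xi}-y_{\xi(t)}\|_t\le(2+Ct)\,\gamma_Q\,\|e\|_t.$$
This proves (2.3).

**Step 6: Necessity.** Consider a locally Lipschitz exact filter on $K$. On a short interval all signals are bounded, uniformly in $x(0)\in K$ and $u\in\mathcal U$. Gronwall's inequality and (2.1) give
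$$\tfrac12t^q|\xi-\eta|\le t^q|x_\xi(t)-x_\eta(t)|\le C\|y_\xi-y_\eta\|_t.$$
Hence A1 holds on $K$ with $r=q+1$. ∎

**Remark 2.1.** (i) *Exactness extends to all later times.* Choose smooth functions $\rho,\kappa$ of $t=s_1$ such that $\rho=0$ for $t\le\tau/4$, $\rho=1$ for $t\ge\tau/2$, $\kappa=1$ for $t\le\tau/2$, and $\kappa=0$ for $t\ge\tau$. With $\bar x:=t^{-q}\Lambda(w)$, append the $C^k$ equation
$$\dot\zeta=\dot\rho\,\bar x+\rho\,f\big(t,\kappa\bar x+(1-\kappa)\zeta,u\big),\qquad \zeta(0)=0.$$
Substitution shows that its solution is $\zeta=\rho x$. From time $\tau/2$ on, the plant state is therefore a component of the filter state, for as long as it exists.

(ii) *Periodic resets give a hybrid dead-beat observer*, as in [3]. Let (1.1) be time-invariant, let $\mathcal U$ consist of all measurable inputs with values in a bounded set, and suppose $x(t)\in K$ for all $t\ge0$. Run (2.11) together with $\dot{\hat x}=f(\hat x,u)$, where $f$ is cut off outside a neighborhood of $K$. At $t=\tau,2\tau,\dots$, set $\hat x:=\tau^{-q}\Lambda(w)$ and then $w:=0$. The filter is forward complete, since $P$ is triangular and $R$ is bounded. For every initial observer state, Proposition 2.1(ii) and Gronwall's inequality give
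$$|\hat x(t)-x(t)|\le C\|e\|_{L^2(t-2\tau,t)},\qquad t\ge2\tau.$$

## III. Application

We verify A1 in two situations. The first is the triangular form of uniformly observable systems [13].

**H1.** System (1.1) has the form
$$\dot x_i=f_i(t,x_1,\dots,x_{i+1},u)\ \ (i<n),\qquad \dot x_n=f_n(t,x,u),\qquad y=x_1,$$
and $\partial f_i/\partial x_{i+1}\ne0$ for all $i<n$, all $(t,x)$, and all $u$ in a compact convex set $U$.

The second requires neither a special structure nor observability for all inputs.

**H2.** For some smooth input $\bar u$, the Taylor coefficients $c_0(\xi),c_1(\xi),\dots$ of $y_\xi$ at $t=0$ separate the points of $Q$. Moreover, their differentials have no common nonzero null vector at any point of $Q$.

**Proposition 3.1.** *Under H1, A1 holds on every compact set for the family of all measurable $U$-valued inputs. Under H2, there is an integer $d$ such that A1 holds on $Q$ for a $C^{d+1}$-neighborhood of $\bar u$. In both cases Proposition 2.1 applies.*

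**Remark 3.1.** If the system and $\bar u$ are analytic, H2 says precisely that, under $\bar u$, the system is observable on $Q$ and its linearizations along trajectories from $Q$ are observable. Sussmann [14] proved that a time-invariant analytic system with output $h(x)$ has an analytic input distinguishing all pairs of states that any input distinguishes. Applied to the system augmented by its variational equation, this provides such a $\bar u$ for every observable system of this kind that satisfies the observability rank condition everywhere.

*Proof of Proposition 3.1.* Assume H1. Let $\delta$ be the difference of two solutions starting in $Q$, and put $\epsilon_i(\sigma):=t^{i-1}\delta_i(t\sigma)$ for $\sigma\in[0,1]$. The mean value theorem gives
$$\dot\epsilon_i=a_i(\sigma)\epsilon_{i+1}+O(t|\epsilon|)\ \ (i<n),\qquad \dot\epsilon_n=O(t|\epsilon|).$$
Each $a_i$ takes values in a fixed compact interval that does not contain zero.

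We claim that $\|\epsilon_1\|_{L^2(0,1)}\ge c|\epsilon(0)|$ for small $t$. Otherwise there is a sequence with $t\to0$, normalized by $|\epsilon(0)|=1$, along which $\epsilon_1\to0$ in $L^2$. On a subsequence, $\epsilon$ converges uniformly and each $a_i$ converges weak-* to a function $\bar a_i$ with values in the same interval. The limit satisfies $\epsilon_1=0$ and $\dot\epsilon_i=\bar a_i\epsilon_{i+1}$ for $i<n$. It therefore vanishes, a contradiction. The claim gives $\|\delta_1\|_t\ge ct^{n-1/2}|\delta(0)|$, so A1 holds with $r=n$.

Assume H2. By compactness, finitely many $c_l$ form an immersion near $Q$, and so separate all sufficiently close pairs in $Q$. Finitely many more separate the remaining pairs. Thus, for some $d$,
$$\sum_{l=0}^d|c_l(\xi)-c_l(\eta)|\ge c|\xi-\eta|\quad\text{on }Q.$$
These coefficients depend smoothly on $\xi$ and on $u(0),\dots,u^{(d)}(0)$, so the inequality persists on a small $C^{d+1}$-neighborhood of $\bar u$. There, the Taylor polynomial of degree $d$ of $y_\xi-y_\eta$ has norm at least $ct^{d+1/2}|\xi-\eta|$ in $L^2(0,t)$. The remainder has norm at most $Ct^{d+3/2}|\xi-\eta|$. Hence A1 holds with $r=d+1$. ∎

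**Example 3.1.** The dimension of (2.11) grows very quickly with $k$. If Lipschitz dependence on the filter state is enough, the same feedback idea can give a filter of dimension $n$. Consider
$$\dot x=Ax+g(t,x,u),\qquad y=x_1,$$
where $A$ is the upper shift matrix and $g_i$ depends on $x$ only through $x_1,\dots,x_i$. Assume that $g$ is measurable, locally bounded, and globally Lipschitz in $x$ uniformly in $(t,u)$. It need not be smooth or affine in $u$.

Choose a controllable pair $(S,b)$ with $S$ skew-symmetric of order $n$. Write $t^S:=e^{S\ln t}$, and put
$$T(t):=\int_0^t\sigma^Sb\,[1,0,\dots,0]\,e^{A(\sigma-t)}d\sigma=t^S\,T(1)\operatorname{diag}(t,\dots,t^n).$$
The $i$th column of $T(1)$ is $(-1)^{i-1}[(S+I)\cdots(S+iI)]^{-1}b$. These columns are independent by controllability. Differentiation shows that $z=T(t)x$ solves
$$\dot z=t^Sb\,y+T(t)\,g\big(t,T(t)^{-1}z,u\big),\qquad z(0)=0. \tag{3.1}$$
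The matrix $t^S$ is orthogonal, and for $0<t\le1$,
$$t^i|g_i(t,x,u)-g_i(t,\bar x,u)|\le C\sum_{l\le i}t^l|x_l-\bar x_l|.$$
So the right-hand side of (3.1) is globally Lipschitz in $z$, uniformly in $t$. Its solution is unique, and $x(t)=T(t)^{-1}z(t)$ for every $t\in(0,1]$. Transformations that vanish at the initial time have been used before, for example in [9], [15].

## IV. Additional Hypotheses and Nonexistence of Smooth Filters

We now show that Proposition 2.1(i) is false for $k=\infty$, even if the read-out is allowed to be arbitrary. Consider
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad y=x_1, \tag{4.1}$$
with smooth $\phi,\psi$ and one of the following last equations.

- **Case I:** $n\ge2$, $\ \dot x_n=\phi(x)+u_1+u_2\psi(x)$, and $U=\{(0,0),(1,0),(0,1)\}$.
- **Case II:** $n\ge3$, $\ \dot x_n=\phi(x)+u$, and $U=\{0,1\}$. Here we set $\psi:=\partial^2\phi/\partial x_n^2$.

These systems satisfy H1, so they have exact $C^k$ filters on every compact set for every finite $k$. Write $p:=x_n$.

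**H3.** For every $d$, there are finitely many iterated Lie brackets $a_l\partial_p$ of $\partial_p$ and $\psi\partial_p$ such that the vectors $(a_l,\partial_pa_l,\dots,\partial_p^da_l)(x)$ span $\mathbb R^{d+1}$ at every $x$. The two generators count as brackets.

**Proposition 4.1.** *Assume H3. For every $N$ there is a finite $k(N)$ with the following property. Let (1.2) have dimension $N$ and be of class $C^{k(N)}$. Let $O\subset\mathbb R^n$ be open and nonempty, and let $T>0$. Suppose that the plant and filter solutions exist on $[0,T]$ for all $x(0)\in O$ and all piecewise constant $U$-valued inputs. Then two such pairs $(x(0),u)$ give the same values of*
$$w(T),\ x_1(T),\dots,x_{n-1}(T)$$
*and different values of $x_n(T)$.*

*In particular, no $C^\infty$ filter determines $x(T)$ for all these pairs, and the least dimension of an exact $C^k$ filter for them tends to infinity with $k$.*

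**Remark 4.1.** H3 holds for a residual set of $\psi$ in Case I, and of $\phi$ in Case II, in the Whitney topology. Indeed, the brackets include $(\partial_p^l\psi)\partial_p$ for $0\le l<L$. Their $d$-jets fail to span only if the sequence $(\partial_p^l\psi(x))_{l<L+d}$ satisfies a nontrivial linear recurrence with $d+1$ coefficients. Such sequences form a semialgebraic set of dimension at most $2d$. For $L=d+n+1$ its codimension exceeds $n$, and Thom's transversality theorem gives the claim.

Lie-algebraic obstructions are classical for stochastic filters [16], which must propagate statistics of a conditional law. Here the data determine a single state and exact $C^k$ filters do exist, so a different argument is needed. The difficulty is that a $C^\infty$ filter could acquire information through flat terms, which no Taylor expansion at $w=0$ detects. Lemma 4.1 below excludes this. Its quadratic step is reminiscent of Zassenhaus's commutator estimate for discrete groups.

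We first fix notation. Put $\omega:=(t,x_1,\dots,x_{n-1})$ and $\zeta:=(\omega,w)$. Let $Y_u$ be the vector field of the plant and filter in the variables $(p,\zeta)$, including $\partial_t$. Call a vector field *split* if it has the form
$$V=a_V(p,\omega)\,\partial_p+B_V(\omega,w)\cdot\partial_w.$$
The bracket of split fields is split, and is computed separately in $p$ and in $w$.

The $Y_u$ generate split fields $Z_1,Z_2$ with $a_{Z_1}=1$ and $a_{Z_2}=\psi$. In Case I take $Z_1=Y_{(1,0)}-Y_0$ and $Z_2=Y_{(0,1)}-Y_0$. In Case II take $Z_1=Y_1-Y_0$, whose $w$-component depends only on $(x_1,w)$. Then
$$[Z_1,Y_0]=\partial_{x_{n-1}}+(\partial_p\phi)\,\partial_p+B(x_1,x_2,w)\cdot\partial_w$$
for some $B$. Since $n\ge3$, the field $Z_2:=[Z_1,[Z_1,Y_0]]$ has the required form.

We may assume $N\ge1$. Set $d:=N+N^2$, and let $\mathcal L_0$ be the real span of the brackets of $Z_1,Z_2$ corresponding to those in H3. Let $\mathcal L_{i+1}\supset\mathcal L_i$ be the span of all brackets of at most $d+1$ elements of $\mathcal L_i$. The finite-dimensional space $\mathcal L_N$ involves brackets whose length is bounded independently of $F$. All computations below are therefore valid for $F\in C^k$ once $k\ge k(N)$.

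Let $\Omega$ be the interior of the set of points at which $\partial_p$ is the value of some element of $\mathcal L_N$.

**Lemma 4.1.** *There is an integer $M$, depending only on $N$, such that every $(p_*,\zeta_*)$ admits $\varepsilon_0>0$ with*
$$\big\{(p,\zeta):\ 0<|p-p_*|<\varepsilon_0,\ \ |\zeta-\zeta_*|<|p-p_*|^M\big\}\subset\Omega. \tag{4.2}$$

*Proof.* Put $n_i:=d(d+d^2)^i$ and $M:=d+n_N+1$, and fix a norm on $\mathcal L_N$. By H3, there is a subspace $\mathcal E\subset\mathcal L_0$ of dimension $d+1$ on which the map
$$W\mapsto(a_W,\partial_pa_W,\dots,\partial_p^da_W)(p,\omega) \tag{4.3}$$
is invertible, uniformly for $(p,\omega)$ near $(p_*,\omega_*)$.

Fix a point $(p,\zeta)$ of the set in (4.2), and write $\varepsilon:=|p-p_*|$. The constants below do not depend on this point. We construct $V_i\in\mathcal L_i$ whose values at it are $\partial_p+b_i\cdot\partial_w$, such that
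$$\|V_i\|\le C\varepsilon^{-n_i},\qquad |b_i|\le\dots\le|b_0|\le C\varepsilon^{M-d}, \tag{4.4}$$
and $b_0,\dots,b_i$ are pairwise orthogonal.

*Initial step.* Choose once and for all a nonzero $W\in\mathcal E$ with $B_W(\zeta_*)=0$. By (4.3), $a_W(\cdot,\omega_*)$ vanishes at $p_*$ to order at most $d$. For small $\varepsilon_0$, we thus have $|a_W(p,\omega)|\ge c\varepsilon^d$ and $|B_W(\zeta)|\le C\varepsilon^M$. Take $V_0:=W/a_W(p,\omega)$.

*Quadratic step.* Suppose $V_0,\dots,V_i$ have been constructed and $b_i\ne0$. Then $i<N$, by orthogonality. Choose a new $W\in\mathcal E$ of norm one with
$$B_W(\zeta)=0,\qquad \partial_wB_W(\zeta)=0.$$
This is possible because these are $d$ linear conditions. Put $\mu:=1+\|V_i\|$ and $W_l:=\operatorname{ad}_{V_i}^lW\in\mathcal L_{i+1}$ for $0\le l\le d$. Then
$$\|W_l\|\le C\mu^d,\qquad |B_{W_l}(\zeta)|\le C\mu^d|b_i|^2. \tag{4.5}$$
For the second bound, freeze $\omega$ and write $B_{V_i}$ as the constant field $b_i$ plus a field vanishing at $w$. Bracketing with the latter does not lower the order of vanishing at $w$. Bracketing with $b_i$ lowers it by at most one. Since $B_W$ vanishes to second order, every nonzero term of $B_{W_l}(\zeta)$ contains $b_i$ at least twice.

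Since $a_{V_i}(p,\omega)=1$, at this point we have
$$a_{W_l}=\partial_p^la_W+\sum_{\lambda<l}c_{l\lambda}\,\partial_p^\lambda a_W,\qquad |c_{l\lambda}|\le C\mu^d.$$
The inverse of this unit triangular matrix has norm at most $C\mu^{d^2}$. By (4.3), some $l$ satisfies $|a_{W_l}(p,\omega)|\ge c\mu^{-d^2}$. Dividing $W_l$ by $a_{W_l}(p,\omega)$ and using (4.5), we obtain $\tilde V\in\mathcal L_{i+1}$ with value $\partial_p+\tilde b\cdot\partial_w$ and
$$\|\tilde V\|\le C\varepsilon^{-n_{i+1}},\qquad |\tilde b|\le C\varepsilon^{-n_{i+1}}|b_i|^2\le C\varepsilon|b_i|\le\frac{|b_i|}{2N}.$$

*Orthogonalization.* For $l\le i$, put $c_l:=\tilde b'b_l/|b_l|^2$. Then $\sum|c_l|\le\frac12$. Define
$$V_{i+1}:=\frac{\tilde V-\sum_{l\le i}c_lV_l}{1-\sum_{l\le i}c_l}.$$
Its $p$-component at $(p,\zeta)$ equals one. The vector $b_{i+1}$ is orthogonal to $b_0,\dots,b_i$, and $|b_{i+1}|\le2|\tilde b|\le|b_i|$. So (4.4) holds for $i+1$.

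There cannot be $N+1$ nonzero orthogonal vectors in $\mathbb R^N$. Hence $b_i=0$ for some $i\le N$, and $V_i$ has the value $\partial_p$ at $(p,\zeta)$. The set in (4.2) is open, so it lies in $\Omega$. ∎

*Proof of Proposition 4.1.* Increase $k=k(N)$ so that $k\ge M+2$. Submanifolds are understood to be embedded and of class $C^k$. Let $\mathcal R$ be the set of points $(p,\zeta)$ reached at times $0\le t<T$ from $x(0)\in O$, $w(0)=0$ by piecewise constant $U$-valued inputs. At $t=0$ we may vary $p$ with $\zeta$ fixed, so $\mathcal R\cap\Omega\ne\emptyset$ by Lemma 4.1.

**Step 1: A maximal submanifold.** We use Krener's argument [17]. Let $\nu$ be the largest dimension of a submanifold contained in $\mathcal R\cap\Omega$. Every such submanifold of dimension $\nu$ is tangent to all $Y_u$. Otherwise a short forward flow of a transverse $Y_u$ would produce one of dimension $\nu+1$. It is therefore tangent to $\mathcal L_N$, and hence to $\partial_p$.

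Take one such submanifold. Since $Y_0t=1$, its nonempty time slices have dimension $\nu-1$. Let $\Sigma$ be a small connected open piece of a slice $t=t_1$. Flowing $\Sigma$ by $Y_0$ over the times $t_1<t<T+\delta$, with $\delta>0$ small, gives a submanifold $\mathcal N$ of dimension $\nu$. The set $\mathcal N_-:=\mathcal N\cap\{t<T\}$ is connected, lies in $\mathcal R$, and meets $\Omega$.

Let $V$ be the orthogonal projection of $\partial_p$ onto the tangent spaces of $\mathcal N$. It is a $C^{k-1}$ vector field on $\mathcal N$. By the tangency just proved, $V=\partial_p$ on $\mathcal N_-\cap\Omega$.

**Step 2: Continuation.** Let $A$ be the closure of $\mathcal N_-\cap\Omega$ in $\mathcal N_-$, and let $(p_*,\zeta_*)\in A$. By continuity, all derivatives of $V-\partial_p$ along $\mathcal N$ up to order $k-1$ vanish at this point. The integral curve of $V$ through it thus satisfies
$$p(\sigma)=p_*+\sigma+o(\sigma),\qquad \zeta(\sigma)=\zeta_*+o(|\sigma|^M).$$
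By Lemma 4.1, this curve lies in $\Omega$ for all small $\sigma\ne0$.

It follows that, along any integral curve of $V$ in $\mathcal N_-$, the set of parameters at which the curve lies in $A$ is both open and closed. So $A$ is invariant under the local flow of $V$. This flow carries each point of $A$, together with a neighborhood of it in $\mathcal N_-$, into $\mathcal N_-\cap\Omega\subset A$. By invariance, that neighborhood lies in $A$. Thus $A$ is open, closed and nonempty, so $A=\mathcal N_-$.

**Step 3: The final time.** We now have $V=\partial_p$ on $\mathcal N_-$, and by continuity on $\mathcal N_T:=\mathcal N\cap\{t=T\}$. Since $\partial_pt=0$, the field $\partial_p$ is tangent to the manifold $\mathcal N_T$. Hence $\mathcal N_T$ contains a segment along which $p$ varies and $\zeta$ is constant. All its points are reached at time $T$, which proves the proposition. ∎

**Example 4.1.** Consider a mass with a controlled polynomial damper,
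$$\dot x_1=x_2,\qquad \dot x_2=u_1+u_2\psi(x_2),\qquad y=x_1.$$
In the setting of Proposition 4.1, the state is determined by $y(T)$ and the state of some $C^\infty$ filter *if and only if $\deg\psi\le2$*.

If $\deg\psi\ge3$, brackets with $\partial_p$ span all polynomial fields of degree at most $\deg\psi$. The identity $[p^2\partial_p,p^l\partial_p]=(l-2)p^{l+1}\partial_p$ then gives all polynomial fields, so H3 holds.

If $\deg\psi\le2$, then $x_2$ solves a Riccati equation. With $p_0:=x_2(0)$,
$$x_2=\frac{\theta_{11}p_0+\theta_{12}}{\theta_{21}p_0+\theta_{22}},$$
where $\Theta=(\theta_{il})$ is the fundamental matrix of a bilinear system driven by $u$. The denominator is positive as long as the solution exists. Since $\dot y=x_2$,
$$(\theta_{11}-\theta_{21}\dot y)\,p_0=\theta_{22}\dot y-\theta_{12},\qquad \theta_{11}-\theta_{21}\dot y=\frac{\det\Theta}{\theta_{21}p_0+\theta_{22}}>0.$$
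Multiply the first identity by $t$, integrate over $[0,T]$, and remove $\dot y$ by integration by parts. This expresses $p_0$, and hence $x_2(T)$, as a rational function of $y(T)$ and the state of a polynomial filter.

## V. Conclusion

For smooth input-affine systems with compact sets of initial states and bounded inputs, a short-time observability inequality characterizes exact derivative-free estimation by regular finite-dimensional filters, in the sense of Definition 2.1. These filters have linear noise gain and can be given any finite order of differentiability. For generic systems in the triangular classes of Section IV, their dimension must tend to infinity with that order, and no $C^\infty$ filter exists. We have not determined the sharp relation between dimension and differentiability, nor classified all systems that admit $C^\infty$ filters.
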